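\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\Lag}[2]{\mathcal{M}^{Lag,#1}_{#2}}
\newcommand{\Jac}[2]{\mathcal{M}^{Jac,#1}_{#2}}

\title{\large\bf SHARPNESS OF THE INTERTWININGS FOR GENERAL $\beta$-LAGUERRE AND $\beta$-JACOBI PROCESSES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Assiotis, for $\beta\ge1$ the Dixon-Anderson kernels intertwine the $n$-particle $\beta$-Laguerre and $\beta$-Jacobi processes with processes of $n+k$ particles, provided that $d\ge 2k$ and $a,b\ge k$ respectively. We show that, for $n\ge2$ and positive parameters, these conditions are necessary, even if the larger process is replaced by an arbitrary family of Markov kernels. More is true when the hard edge parameter is smaller than $k$ and not an integer. For all $\beta>0$ and $n\ge2$, no $\beta$-ensemble with such an edge is the corner of a law on $n+k$ points, whatever its weight elsewhere. For the Laguerre and Jacobi ensembles with such an edge, the total variation distance to the corners of laws on non-negative configurations is bounded below uniformly in $n$. We also determine exactly which Laguerre and Jacobi ensembles are corners. Finally, for certain integer Jacobi parameters below the threshold, we construct kernels that restore the intertwining at all large times, although none exist at small times.
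\end{abstract}

\section{Introduction}

The intertwining relations of \cite{Assiotis} lower the parameters of the process each time a particle is added, and they stop when the parameters would become negative. This note asks whether some other dynamics can take over at that point, and determines how far the relations can be continued.

We first recall the processes. Put $\theta=\beta/2$ and, for an interval $I$, let $W^n(I)=\{x\in I^n:x_1\le\dots\le x_n\}$. The $\beta$-Laguerre process on $W^n([0,\infty))$ and the $\beta$-Jacobi process on $W^n([0,1])$, introduced in \cite{DemniBESQ,DemniJacobi}, are the diffusions with generators
\begin{align*}
\mathcal L^{(n)}_{d}&=\sum_{i=1}^n2x_i\partial_i^2+2\theta\sum_{i=1}^n\Big(\frac d2+\sum_{j\ne i}\frac{2x_i}{x_i-x_j}\Big)\partial_i,\\
\mathcal A^{(n)}_{a,b}&=\sum_{i=1}^n2x_i(1-x_i)\partial_i^2+2\theta\sum_{i=1}^n\Big(a-(a+b)x_i+\sum_{j\ne i}\frac{2x_i(1-x_i)}{x_i-x_j}\Big)\partial_i .
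\end{align*}
Throughout, $d,a,b>0$. For $\beta\ge1$ the corresponding SDEs have unique strong solutions from every starting point \cite{GM}, and we write $P^{(n)}_d(t)$ and $Q^{(n)}_{a,b}(t)$ for the semigroups. With $\Delta(x)=\prod_{i<j}(x_j-x_i)$, the Laguerre and Jacobi ensembles are the probability measures, defined for every $\beta>0$,
\begin{align*}
\Lag{n}{a}(dx)&\propto\prod_{i=1}^n x_i^{\theta a-1}e^{-x_i}\,\Delta(x)^\beta dx,\\
\Jac{n}{a,b}(dx)&\propto\prod_{i=1}^n x_i^{\theta a-1}(1-x_i)^{\theta b-1}\,\Delta(x)^\beta dx .
\end{align*}
The second is stationary for $Q^{(n)}_{a,b}(t)$, and $P^{(n)}_d(t)(0,\cdot)$ is the dilation of $\Lag{n}{d/2}$ by $2t$.

For $x\in W^{n+1}(\mathbb R)$, the \textit{Dixon-Anderson} kernel $\Lambda_{n,n+1}(x,\cdot)$ is the law of the ordered roots of
\begin{align}\label{roots}
z\mapsto\sum_{i=1}^{n+1}\omega_i\prod_{j\ne i}(z-x_j),
\end{align}
where $\omega$ is Dirichlet distributed with all parameters equal to $\theta$ (see \cite{Dixon,Anderson,AN}). We write $N=n+k$ and $\Lambda_{n,N}=\Lambda_{N-1,N}\cdots\Lambda_{n,n+1}$. For $\beta=1,2,4$, this kernel takes the spectrum of an invariant $N\times N$ random matrix to the spectrum of its $n\times n$ corner. Theorem 1.1 of \cite{Assiotis}, applied $k$ times, states that for $\beta\ge1$ and $t\ge0$,
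\begin{align}
P^{(N)}_{d-2k}(t)\Lambda_{n,N}&=\Lambda_{n,N}P^{(n)}_d(t)&&\text{if }d\ge2k,\label{knownL}\\
Q^{(N)}_{a-k,b-k}(t)\Lambda_{n,N}&=\Lambda_{n,N}Q^{(n)}_{a,b}(t)&&\text{if }a,b\ge k.\label{knownJ}
\end{align}
The case $\beta=2$ is in \cite{AOW}, the Dyson analogue is in \cite{RS}, and relations with modified kernels are in \cite{KS}.

A \textit{$k$-lift} of a Markov kernel $P$ on $W^n(I)$ is any Markov kernel $R$ on $W^N(I)$ with $R\Lambda_{n,N}=\Lambda_{n,N}P$. A probability measure on $W^n(I)$ is \textit{$k$-extendible} if it equals $\mu\Lambda_{n,N}$ for some probability measure $\mu$ on $W^N(I)$. Finally, let
\[
G_k=\{1,2,\dots,k-1\}\cup[k,\infty).
\]
Our first result shows that the conditions in (\ref{knownL}) and (\ref{knownJ}) are optimal.

\begin{thm}\label{Sharp}
Let $\beta\ge1$, $n\ge2$ and $k\ge1$.
\begin{enumerate}
\item[(i)] If $d<2k$, then $P^{(n)}_d(t)$ has no $k$-lift for any $t>0$.
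\item[(ii)] If $\min(a,b)<k$, then $Q^{(n)}_{a,b}(t)$ has no $k$-lift for any sufficiently small $t>0$.
\item[(iii)] Let $t>0$ and let $\eta$ be any compactly supported initial law. If $d/2\notin G_k$, then $\eta P^{(n)}_d(t)$ is not $k$-extendible. If $a\notin G_k$ or $b\notin G_k$, then $\eta Q^{(n)}_{a,b}(t)$ is not $k$-extendible.
\end{enumerate}
\end{thm}

Take $k=1$, which is the setting of \cite{Assiotis}. By part (iii), outside the range $d\ge2$, respectively $a,b\ge1$, the relation cannot hold even for one starting point and one positive time.

Away from the integers, the Laguerre relation cannot hold approximately either, however many particles there are.

\begin{thm}\label{Uniform}
Let $\beta>0$, $k\ge1$ and $a\notin G_k$. There is $c=c(\beta,a,k)>0$ such that, for every $n\ge2$ and every probability measure $\mu$ on $W^{n+k}([0,\infty))$,
\[
\big\|\mu\Lambda_{n,n+k}-\Lag{n}{a}\big\|_{TV}\ge c .
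\]
In particular, if $\beta\ge1$ and $d=2a$, then for all $n\ge2$, all $t>0$ and all Markov kernels $R$ on $W^{n+k}([0,\infty))$,
\[
\big\|R\Lambda_{n,n+k}(0,\cdot)-\Lambda_{n,n+k}P^{(n)}_d(t)(0,\cdot)\big\|_{TV}\ge c .
\]
The first bound also holds for $\Jac{n}{a,b}$, with a constant $c(\beta,a,b,k)>0$.
\end{thm}

The obstruction behind the set $G_k$ is local. It depends only on the exponent at the hard edge, and does not require a classical weight.

\begin{thm}\label{Edge}
Let $\beta>0$, $n\ge2$ and $k\ge1$. Let $w\ge0$ satisfy $\int_0^\infty(1+y)^{\beta(n-1)}w(y)dy<\infty$, and suppose that $w(y)/y^{\theta a-1}$ lies between two positive constants on some interval $(0,\delta]$. Let
\[
\nu(dy)=h(y)\prod_{i=1}^nw(y_i)\,\Delta(y)^\beta dy
\]
be a probability measure on $W^n([0,\infty))$, where $h$ is bounded, and is bounded away from zero on $W^n([0,\delta])$. If $\nu$ is $k$-extendible, then $a\in G_k$.
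\end{thm}

For a $\beta$-ensemble, that is for constant $h$, the moment condition on $w$ follows from the finiteness of $\nu$. We also obtain the exact range of the relation between ensembles in Corollary 1.4 of \cite{Assiotis}.

\begin{cor}\label{Classification}
Let $\beta>0$, $n\ge2$ and $k\ge1$. Then $\Lag{n}{a}$ is $k$-extendible if and only if $a\in G_k$. Moreover, $\Jac{n}{a,b}$ is $k$-extendible if and only if $a,b\in G_k$ and $k\le a+b+n-2$.
\end{cor}

The next result shows that the restriction to small times in Theorem \ref{Sharp}(ii) cannot be removed.

\begin{thm}\label{Delay}
Let $\beta\ge1$, $n\ge2$, $k\ge1$, and let $a,b\in G_k$ with $a+b>k+1$. There are $t_0<\infty$ and Markov kernels $R(t)$ on $W^N([0,1])$ such that, for all $s,t\ge t_0$,
\[
R(t)\Lambda_{n,N}=\Lambda_{n,N}Q^{(n)}_{a,b}(t),\qquad R(s)R(t)=R(s+t).
\]
\end{thm}

For example, $Q^{(n)}_{1,3}(t)$ has a $2$-lift for all large $t$, and has none for small $t>0$.

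\begin{rmk}
Put $p=a+n-1$. Then $a\in G_k$ means that $p$ is an integer or that $p\ge N-1$. This is Gindikin's condition \cite{Gindikin} for the existence of the $N\times N$ Wishart law with $p$ degrees of freedom. See \cite{Shanbhag} for a short proof, \cite{Rosler} for general $\beta$, \cite{RV} for beta distributions, and \cite{GMM} for Wishart processes and non-central laws. These are the closest earlier results that we know of. They prescribe the whole $N\times N$ law, and so do not exclude other extensions of its corner. For instance, the argument in \cite{GMM} finds an elementary symmetric polynomial with negative mean. Its degree exceeds $n$, so this mean is not among the moments fixed by the corner. The new content of Corollary \ref{Classification} is the necessity. The extensions that give sufficiency are the familiar singular ensembles.
\end{rmk}

\begin{rmk}
The assumption $n\ge2$ is needed. Since $\Lambda_{1,N}((y,\dots,y),\cdot)=\delta_y$, every law of one particle is extendible, and every kernel for one particle has a lift with values on the diagonal.
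\end{rmk}

\begin{rmk}\label{Open}
If $k>a+b+n-2$, then $Q^{(n)}_{a,b}(t)$ has no $k$-lift for any $t>0$; this is proved at the end of the paper. The existence of lifts at large times is thus settled, except when $k\ge2$ and $a,b$ are integers with $k-n+2\le a+b\le k+1$. We leave these cases open.
\end{rmk}

We close the introduction with the idea of the proofs. An extension is unknown, but its $1\times1$ and $2\times2$ corners determine the mean and covariance of the variables $\prod_i(1+ux_i)^{-\theta}$. Below the threshold, a lift would give a certain polynomial a negative variance. As $u\to\infty$, the same two moments force an extension to have exactly $p$ non-zero coordinates with positive probability, so $p$ must be an integer. Uniformity in $n$ comes from a general $\beta$ form of the fact that taking corners commutes with taking Schur complements.

\section{Preliminaries on Jack polynomials}

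Write $|x|=\sum_ix_i$ and $D(x)=\prod_ix_i$, and let $1_n=(1,\dots,1)$. Let $C_\lambda$ be the Jack polynomials of parameter $1/\theta$, normalized by $\sum_{|\lambda|=m}C_\lambda(x)=|x|^m$, and put
\[
[s]_\lambda=\prod_{i\ge1}\prod_{j=1}^{\lambda_i}\big(s-\theta(i-1)+j-1\big).
\]
The following facts can be found in \cite[Section VI.10]{Macdonald} and \cite[Chapters 12, 13]{Forrester}. In $n$ variables, the $C_\lambda$ with length $l(\lambda)\le n$ form a homogeneous basis of the symmetric polynomials, and the others vanish. They are unchanged when zero variables are appended, and $DC_\lambda$ is a multiple of $C_{\lambda+1_n}$. They are orthogonal on the unit torus for the weight $|\Delta|^\beta$. With constants $\kappa_\lambda,\kappa'_\lambda>0$ that do not depend on the number of variables, $C_\lambda(1_n)=\kappa_\lambda[\theta n]_\lambda$ and, near the origin,
\begin{align}\label{series}
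\prod_i(1-x_i)^{-s}=\sum_\lambda\frac{[s]_\lambda}{|\lambda|!}C_\lambda(x),\qquad
\prod_{i,j}(1-u_jx_i)^{-\theta}=\sum_\lambda\kappa'_\lambda C_\lambda(u)C_\lambda(x).
\end{align}
The coefficients of $C_\lambda$ are non-negative \cite{KnopSahi}. From \cite{OO} we take the binomial formula
\begin{align}\label{binomial}
\frac{C_\lambda(1_n+x)}{C_\lambda(1_n)}=\sum_{l(\rho)\le n}\binom{\lambda}{\rho}\frac{C_\rho(x)}{C_\rho(1_n)},
\end{align}
in which $\binom\lambda\rho$ is a symmetric polynomial in $\lambda_1-\theta,\dots,\lambda_n-n\theta$.

\paragraph{The kernel.} By \cite[Section 6]{OO},
\begin{align}\label{kerneljack}
\Lambda_{n,N}C_\lambda=\frac{[\theta n]_\lambda}{[\theta N]_\lambda}C_\lambda,\qquad l(\lambda)\le n.
\end{align}
So $\Lambda_{n,N}$ is a degree-preserving bijection from the symmetric polynomials in $n$ variables onto the space
\[
V_n=\operatorname{span}\{C_\lambda(x_1,\dots,x_N):l(\lambda)\le n\}.
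\]
For $1\le j<N$, $x\in W^N([0,\infty))$ and $u\ge0$ we have
\begin{align}\label{duality}
\int\Lambda_{j,N}(x,dy)\prod_{i=1}^j(1+uy_i)^{-\theta N}=\prod_{i=1}^N(1+ux_i)^{-\theta j}.
\end{align}
Indeed, this follows from (\ref{series}) and (\ref{kerneljack}) for small $u$, and both sides are analytic near $[0,\infty)$.

The roots $y$ of (\ref{roots}) are the eigenvalues of the compression of $\operatorname{diag}(x)$ to the hyperplane orthogonal to $(\sqrt{\omega_i})_i$. For fixed $\omega$ they are therefore continuous and non-decreasing in $x$, and they interlace with $x$. The kernel also commutes with affine maps of the line. Moreover,
\begin{align}\label{extreme}
y_1\le x_1+\omega_1(x_{n+1}-x_1),\qquad y_n\ge x_{n+1}-\omega_{n+1}(x_{n+1}-x_1).
\end{align}
For distinct $x_i$, the first inequality follows from
\[
\frac{\omega_1}{y_1-x_1}=\sum_{j>1}\frac{\omega_j}{x_j-y_1}\ge\frac{1-\omega_1}{x_{n+1}-y_1}.
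\]
The second is its mirror image, and both extend by continuity.

\paragraph{The generators.} We use Steps 1 to 3 of the proof in \cite{Assiotis}. The generators preserve the symmetric polynomials of degree at most $m$, and the semigroups act on these spaces as the exponentials of the generators. On symmetric polynomials,
\begin{align}\label{generators}
\mathcal L^{(N)}_{d-2k}\Lambda_{n,N}=\Lambda_{n,N}\mathcal L^{(n)}_d,\qquad
\mathcal A^{(N)}_{a-k,b-k}\Lambda_{n,N}=\Lambda_{n,N}\mathcal A^{(n)}_{a,b}.
\end{align}
These identities are affine in the parameters, so they remain true when $d-2k$, $a-k$ or $b-k$ is negative. Finally, $\mathcal A^{(n)}_{a,b}C_\lambda$ equals $-\gamma_\lambda C_\lambda$ plus terms of lower degree, where
\begin{align}\label{gamma}
\gamma_\lambda=2\sum_{i=1}^n\lambda_i\big(\lambda_i-1+2\theta(n-i)+\theta(a+b)\big)\ge c_0|\lambda|^2
\end{align}
and $c_0=2\min(1,\theta(a+b))/n$.

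\paragraph{The ensembles.} For real $p,q$ with $p+q>N-1$, define a linear functional on the symmetric polynomials in $N$ variables by
\begin{align}\label{functional}
E^N_{p,q}[C_\lambda]=C_\lambda(1_N)\frac{[\theta p]_\lambda}{[\theta(p+q)]_\lambda}.
\end{align}
Kadell's integral \cite{Kadell} states that, for $p,q>N-1$, this is integration against $\Jac{N}{p-N+1,q-N+1}$. Its Laguerre limit is $\Lag{N}{p-N+1}(C_\lambda)=C_\lambda(1_N)[\theta p]_\lambda$. A law on the chamber with an exponential moment is determined by the integrals of symmetric polynomials (Step 4 in \cite{Assiotis}). Hence (\ref{kerneljack}) gives the classical relations
\begin{align}\label{down}
\Lag{n}{a}\Lambda_{n-1,n}=\Lag{n-1}{a+1},\qquad\Jac{n}{a,b}\Lambda_{n-1,n}=\Jac{n-1}{a+1,b+1}.
\end{align}
With $\mathcal A=\mathcal A^{(N)}_{p-N+1,q-N+1}$, we also have
\begin{align}\label{symmetries}
E^N_{p,q}[F(1_N-\cdot)]=E^N_{q,p}[F],\qquad E^N_{p,q}[F\mathcal AH]=E^N_{p,q}[H\mathcal AF].
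\end{align}
For large $p,q$ these follow by reflection and by integration by parts. Both sides are rational in $(p,q)$, so they hold whenever $p+q>N-1$.

We will also need a standard crude estimate on polynomials.

\begin{lem}\label{Norms}
Let $\rho$ be a compactly supported finite measure on $\mathbb C^r$. Suppose that it dominates a positive multiple of the product of the arc length measures on some $r$ non-degenerate segments or circular arcs. For every bounded $K\subset\mathbb C^r$ there is $C$ such that $\sup_K|F|\le C^{m+1}\|F\|_{L^2(\rho)}$ for all $m$ and all polynomials $F$ of degree at most $m$.
\end{lem}

\begin{proof}
Shorten the arcs if necessary, and parametrize each by $[0,1]$ at constant speed. In each variable, interpolate at the nodes with parameters $(i+s)/(m+1)$, $0\le i\le m$, where $s\in[0,1]$. Nodes $i$ and $j$ are at distance at least $c|i-j|/(m+1)$. So on bounded sets the Lagrange polynomials are at most $(C_1(m+1))^m/(i!(m-i)!)\le C_2^{m+1}$. Averaging over the $r$ shifts $s$ gives $\sup_K|F|\le C_3^{m+1}\|F\|_{L^1(\rho)}$, and the Cauchy-Schwarz inequality completes the proof.
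\end{proof}

\section{Proofs}

Throughout this section $N=n+k$, $p=a+n-1$ and $q=b+n-1$. We begin with the statements about measures.

\begin{proof}[Proof of Theorem \ref{Edge}]
Suppose that $a<k$, so that $1<p<N-1$, and that $\nu=\mu\Lambda_{n,N}$. We must show that $p$ is an integer. We may assume $\delta\le1$. For $u>0$, define
\[
Z_u(x)=u^{\theta p}\prod_{i=1}^N(1+ux_i)^{-\theta}.
\]

\paragraph{Step 1} We show that $\liminf_{u\to\infty}\mu(Z_u)>0$. Sample $y$ from $\nu$, and apply the Dixon-Anderson kernels $n-1$ times to obtain a single point $Y$. By (\ref{duality}) with $j=1$,
\[
\mu(Z_u)=u^{\theta p}\,\mathbb E(1+uY)^{-\theta N}.
\]
On the event $y_n\le\delta$, the bound (\ref{extreme}) gives $Y\le y_1+\sum_{m=2}^n\omega_1^{(m)}$. Here the $\omega_1^{(m)}$ have laws $\mathrm{Beta}(\theta,(m-1)\theta)$, and are independent of each other and of $y$. For small $\epsilon$ we have
\[
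\nu(y_1\le\epsilon,\ y_n\le\delta)\ge c\epsilon^{\theta a},\qquad\mathbb P(\omega_1^{(m)}\le\epsilon)\ge c\epsilon^\theta,
\]
where the first bound is obtained by confining $y_2,\dots,y_n$ to fixed disjoint intervals. Hence $\mathbb P(Y\le n\epsilon)\ge c^n\epsilon^{\theta p}$. Taking $\epsilon=1/u$ gives $\mu(Z_u)\ge c^n(1+n)^{-\theta N}$ for large $u$.

\paragraph{Step 2} We show that there is a constant $C$ with
\begin{align}\label{domination}
\nu(\Psi)\le C\,\Lag{n}{a}(\Psi)
\end{align}
for every measurable $\Psi\ge0$ on $W^n([0,\infty))$ that is non-increasing for the coordinatewise order. Fix disjoint closed intervals $J_1<\dots<J_n$ of positive length in $(\delta/2,\delta]$. For $0\le j\le n$, let $B_j$ be the set where exactly $j$ coordinates are at most $\delta$. If $y\in B_j$ and $z_i\in J_i$ for $i>j$, then
\begin{align*}
\Delta(y)^\beta&\le\Delta(y_1,\dots,y_j)^\beta\prod_{i>j}(1+y_i)^{\beta(n-1)},\\
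\Psi(y)&\le\Psi(y_1/2,\dots,y_j/2,z_{j+1},\dots,z_n).
\end{align*}
Integrate out $y_{j+1},\dots,y_n$, average over $z_{j+1},\dots,z_n$, and put $z_i=y_i/2$ for $i\le j$. This yields
\[
\nu(\Psi\mathbf 1_{B_j})\le C\int_{W^j([0,\delta/2])\times J_{j+1}\times\dots\times J_n}\Psi(z)\prod_{i\le j}z_i^{\theta a-1}\,\Delta(z_1,\dots,z_j)^\beta dz.
\]
On this domain, the weight is at most a constant times the density of $\Lag{n}{a}$. Summing over $j$ proves (\ref{domination}).

\paragraph{Step 3} We show that $\sup_u\mu(Z_u^2)<\infty$. Let $\psi_u(y_1,y_2)=((1+uy_1)(1+uy_2))^{-\theta N}$. By (\ref{duality}) with $j=2$,
\[
\mu(Z_u^2)=u^{2\theta p}\,\nu(\Lambda_{2,n}\psi_u),
\]
where $\Lambda_{2,2}$ is the identity. The function $\Lambda_{2,n}\psi_u$ is non-increasing, because the roots of (\ref{roots}) are monotone in $x$. By (\ref{domination}) and (\ref{down}), it follows that $\mu(Z_u^2)\le Cu^{2\theta p}\Lag{2}{p-1}(\psi_u)$. Now discard the exponential factor, substitute $v_i=uy_i$, and use $|v_1-v_2|\le(1+v_1)(1+v_2)$. The powers of $u$ cancel, and we get
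\[
\mu(Z_u^2)\le C'\Big(\int_0^\infty v^{\theta(p-1)-1}(1+v)^{\theta(2-N)}dv\Big)^2.
\]
The integral is finite because $1<p<N-1$.

\paragraph{Step 4} Let $r(x)$ be the number of non-zero coordinates of $x$. As $u\to\infty$,
\[
Z_u(x)\sim u^{\theta(p-r(x))}\prod_{i:\,x_i>0}x_i^{-\theta}.
\]
By Step 3 and Fatou's lemma, $\mu(r<p)=0$. If also $\mu(r=p)=0$, then $Z_u\to0$ almost surely. The $Z_u$ are uniformly integrable by Step 3, so $\mu(Z_u)\to0$, which contradicts Step 1. Thus $\mu(r=p)>0$, and $p$ is an integer.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Classification}]
We prove necessity first, and then construct the extensions.

\paragraph{Step 1} Theorem \ref{Edge} shows that $a\in G_k$ is necessary. By the reflection $x\mapsto1-x$, so is $b\in G_k$. Now let $\mu\Lambda_{n,N}=\Jac{n}{a,b}$ and $s=p+q$. By (\ref{kerneljack}) and Kadell's integral, $\mu(C_\lambda)=C_\lambda(1_N)[\theta p]_\lambda/[\theta s]_\lambda$ whenever $l(\lambda)\le2$. We have $|x|=C_{(1)}$ and $|x|^2=C_{(2)}+C_{(1,1)}$, with
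\[
C_{(2)}(1_N)=\frac{N(\theta N+1)}{1+\theta},\qquad C_{(1,1)}(1_N)=\frac{N(N-1)}{1+\theta}.
\]
Therefore
\begin{align*}
\operatorname{Var}_\mu|x|&=\frac{Np}{s(1+\theta)}\Big(\frac{(\theta N+1)(\theta p+1)}{\theta s+1}+\frac{(N-1)(p-1)}{s-1}\Big)-\frac{N^2p^2}{s^2}\\
&=\frac{Npq\,(s-N)}{s^2(s-1)(\theta s+1)}.
\end{align*}
So $N\le p+q$, that is, $k\le a+b+n-2$.

\paragraph{Step 2} Conversely, let $a,b\in G_k$ and $N\le p+q$. Each of $p,q$ is then either larger than $N-1$ or an integer at most $N-1$. By (\ref{kerneljack}), any probability measure $\mu$ on $W^N([0,1])$ that represents $E^N_{p,q}$ is an extension of $\Jac{n}{a,b}$. For an integer $0\le p\le N-1$, the identity $C_\lambda(1_N)[\theta p]_\lambda=C_\lambda(1_p)[\theta N]_\lambda$ gives
\begin{align}\label{singular}
E^N_{p,q}[F]=E^p_{N,p+q-N}[F(0,\dots,0,\cdot)].
\end{align}
We obtain a measure $\mu$ under which $r$ coordinates form a Jacobi ensemble and the others are fixed at $0$ or $1$, as follows.
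\begin{itemize}
\item If $p,q>N-1$, Kadell's integral applies directly, and $r=N$.
\item If $p\le N-1<q$, Kadell's integral applies to the right side of (\ref{singular}), and $r=p$. The case $q\le N-1<p$ follows by reflection, with $r=q$.
\item If $p,q\le N-1$, put $r=p+q-N$. Apply (\ref{singular}), then the reflection in (\ref{symmetries}), then (\ref{singular}) again. This leads through $E^p_{N,r}$ and $E^p_{r,N}$ to $E^r_{p,q}$, which is a Jacobi ensemble since $p,q>r-1$. When $r=0$, all coordinates are fixed.
\end{itemize}
In the Laguerre case, take $\Lag{N}{a-k}$ if $a>k$. Otherwise, append $N-p$ zeros to a sample of $\Lag{p}{N-p+1}$. In both cases $C_\lambda$ has mean $C_\lambda(1_N)[\theta p]_\lambda$, so (\ref{kerneljack}) shows that this law extends $\Lag{n}{a}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Uniform}]
For an absolutely continuous law $\nu$ on $W^n([0,\infty))$, put
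\[
\varepsilon(\nu)=\inf_\mu\|\mu\Lambda_{n,n+k}-\nu\|_{TV},
\]
where $\mu$ runs over the laws on $W^{n+k}([0,\infty))$. This quantity is invariant under dilations and is $1$-Lipschitz in total variation. The infimum may be restricted to laws on $W^{n+k}((0,\infty))$, since translations commute with the kernel and a small translation moves $\nu$ little in total variation.

\paragraph{Step 1} We show that the set of $k$-extendible laws is weakly closed. Suppose that $\mu_j\Lambda_{n,N}\to\nu$. By (\ref{extreme}), the largest point of a sample from $\Lambda_{n,N}(x,\cdot)$ is at least $x_NU$, where $U$ is a product of $k$ beta variables whose law does not depend on $x$. Hence $(\mu_j)$ is tight. The kernel preserves bounded continuous functions, so any limit point of $(\mu_j)$ extends $\nu$. Since $a\notin G_k$, Theorem \ref{Edge} now gives
\begin{align}\label{base}
\varepsilon(\Lag{2}{a})>0,\qquad\varepsilon(\Jac{2}{a,b'})>0\quad\text{for all }b'>0.
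\end{align}

\paragraph{Step 2} We need a symmetry of the corners process. It is the Weyl group invariance of the Heckman-Opdam hypergeometric function (see \cite{BG}), and we include a proof. For $x\in W^m((0,\infty))$, let $x=y^{(m)},y^{(m-1)},\dots,y^{(1)}$ be the chain generated by the Dixon-Anderson kernels. With $D(y^{(0)})=1$, put
\[
\xi_j=\frac{D(y^{(j)})}{D(y^{(j-1)})},\qquad\Phi_s(x)=\mathbb E\prod_{j=1}^m\xi_j^{s_j},\qquad s\in\mathbb R^m.
\]
We claim that $\Phi_s(x)$ is a symmetric function of $s_1-\theta,\dots,s_m-m\theta$.

We have $\Phi_s=D^{s_m}\Lambda_{m-1,m}\Phi_{(s_1-s_m,\dots,s_{m-1}-s_m)}$ and $\Phi_s(1_m)=1$. By induction and (\ref{kerneljack}), $\Phi_\lambda=C_\lambda/C_\lambda(1_m)$ for every partition $\lambda$ with $l(\lambda)\le m$. For $v\in W^m([0,\infty))$, the chain started from $1_m+\tau v$ is the affine image of the chain started from $v$. Hence $\Phi_s(1_m+\tau v)$ is analytic in $\tau$ near $[0,\infty)$, and its Taylor coefficients at $0$ are polynomials in $s$. At partitions they agree with those in (\ref{binomial}). A polynomial is determined by its values at partitions, so these coefficients have the claimed symmetry, and so does $\Phi_s(1_m+\tau v)$ for all $\tau\ge0$. The claim follows, because $\Phi_s$ is homogeneous of degree $\sum_js_j$.

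\paragraph{Step 3} Define a kernel from $W^{m+1}((0,\infty))$ to $W^m((0,\infty))$ by
\[
S_m(x,dy)=\frac{D(x)^{m\theta}}{D(y)^{(m+1)\theta}}\,\Lambda_{m,m+1}(x,dy).
\]
It plays the role of the Schur complement. It is a Markov kernel: in (\ref{duality}) with $(j,N)=(m,m+1)$, multiply by $u^{m(m+1)\theta}$ and let $u\to\infty$. We claim that
\begin{align}\label{commute}
\Lambda_{m+1,m+2}\,S_m=S_{m+1}\,\Lambda_{m,m+1}.
\end{align}
Apply both sides to $\Phi_\lambda$, where $l(\lambda)\le m$. Using $D(y^{(j)})=\xi_1\cdots\xi_j$, we find
\begin{align*}
\Lambda_{m+1,m+2}S_m\Phi_\lambda&=\Phi_{(\lambda-\theta1_m,\ m\theta,\ 0)},\\
S_{m+1}\Lambda_{m,m+1}\Phi_\lambda&=\Phi_{(\lambda-\theta1_m,\ -\theta,\ (m+1)\theta)}.
\end{align*}
The last two values of $s_j-j\theta$ are $(-\theta,-(m+2)\theta)$ in the first line and $(-(m+2)\theta,-\theta)$ in the second. So the two functions agree by Step 2. The $\Phi_\lambda$ span the symmetric polynomials and the measures involved have compact support, which proves (\ref{commute}).

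\paragraph{Step 4} Applying (\ref{commute}) $k$ times gives
\[
\Lambda_{n,n+k}\,S_{n-1}=S_{n+k-1}\,\Lambda_{n-1,n+k-1}.
\]
Markov kernels contract total variation, so $\varepsilon(\nu)\ge\varepsilon(\nu S_{n-1})$.

We compute the action of $S_{n-1}$ on the ensembles. The factor $D(x)^{(n-1)\theta}$ raises $a$ by $n-1$. The kernel $\Lambda_{n-1,n}$ then raises both $a$ and $b$ by $1$, by (\ref{down}). Lastly, the factor $D(y)^{-n\theta}$ lowers $a$ by $n$. Thus
\[
\Lag{n}{a}S_{n-1}=\Lag{n-1}{a},\qquad\Jac{n}{a,b}S_{n-1}=\Jac{n-1}{a,b+1},
\]
and by induction
\[
\varepsilon(\Lag{n}{a})\ge\varepsilon(\Lag{2}{a}),\qquad\varepsilon(\Jac{n}{a,b})\ge\varepsilon(\Jac{2}{a,b+n-2}).
\]
Together with (\ref{base}), this proves the Laguerre bound. The bound for kernels follows because $\Lambda_{n,N}P^{(n)}_{2a}(t)(0,\cdot)$ is a dilation of $\Lag{n}{a}$.

As $b'\to\infty$, the dilation of $\Jac{2}{a,b'}$ by $\theta b'$ tends to $\Lag{2}{a}$ in total variation, by dominated convergence. So the positive numbers $\varepsilon(\Jac{2}{a,b+n-2})$ have a positive limit, and hence a positive infimum.
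\end{proof}

\begin{proof}[Proof of Theorem \ref{Sharp}]
In the Laguerre case, put $a=d/2$, $\sigma(z)=z$ and $\mathcal G=\mathcal L^{(N)}_{d-2k}$. In the Jacobi case, put $\sigma(z)=z(1-z)$ and $\mathcal G=\mathcal A^{(N)}_{a-k,b-k}$. Steps 1 and 2 prove (i) and (ii); by reflection we may assume there that $a<k$. Steps 3 and 4 prove (iii).

\paragraph{Step 1} We construct a test function. Fix $x$ with $0=x_1<x_2<\dots<x_N<1$. By (\ref{series}), the space $V_1$ is spanned by the coefficients in $u$ of $g_u=\prod_i(1-ux_i)^{-\theta}$. The second identity in (\ref{series}), with two variables $u_1,u_2$, shows that a product of two elements of $V_1$ lies in $V_2\subset V_n$. We have
\[
\partial_ig_u=\frac{\theta u}{1-ux_i}\,g_u,\qquad\partial_i^2g_u=\frac{\theta(\theta+1)u^2}{(1-ux_i)^2}\,g_u .
\]
These $2N$ functions of $u$ are linearly independent, by partial fractions in $1/u$. So the values $\partial_if(x)$ and $\partial_i^2f(x)$ can be prescribed freely for $f\in V_1$. Moreover $g_u$, and hence every $f\in V_1$, satisfies
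\[
(x_i-x_j)\partial_i\partial_jf=\theta(\partial_if-\partial_jf),\qquad i\ne j.
\]
We can therefore choose $f\in V_1$ with
\begin{align}\label{jet}
\partial_1f(x)=1,\qquad\partial_jf(x)=\partial_i\partial_jf(x)=0\quad\text{for all }i,j\ge2.
\end{align}

\paragraph{Step 2} Suppose that $R$ is a $k$-lift at time $t$. By (\ref{generators}), $RF=e^{t\mathcal G}F$ for all $F\in V_n$. This applies to $f$ and $f^2$, so the variance of $f$ under $R(x,\cdot)$ is
\[
v(t)=e^{t\mathcal G}(f^2)(x)-\big(e^{t\mathcal G}f(x)\big)^2 .
\]
Let $\Gamma(F,H)=\mathcal G(FH)-F\mathcal GH-H\mathcal GF=4\sum_i\sigma(x_i)\partial_iF\partial_iH$. Expanding in $t$ gives
\[
v(t)=t\,\Gamma(f,f)(x)+t^2\Big(\tfrac12\mathcal G\Gamma(f,f)(x)+\Gamma(f,\mathcal Gf)(x)\Big)+O(t^3).
\]
Since $\sigma(x_1)=0$, (\ref{jet}) shows that $\Gamma(f,H)(x)=0$ for every $H$. It remains to apply $\mathcal G$ to each term $4\sigma(x_j)(\partial_jf)^2$ of $\Gamma(f,f)$. For $j\ge2$, the value at $x$ is
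\[
16\sigma(x_j)\sum_i\sigma(x_i)\big(\partial_i\partial_jf(x)\big)^2=0.
\]
For $j=1$, it is four times the drift of the first coordinate at $x$, and this drift equals $2\theta(a-k)$. Hence
\[
v(t)=4\theta(a-k)t^2+O(t^3),
\]
which is negative for small $t>0$. No lift exists at such times, and (ii) is proved. In the Laguerre case, dilation by $c>0$ conjugates $P^{(n)}_d(t)$ to $P^{(n)}_d(ct)$ and commutes with $\Lambda_{n,N}$. A lift at one positive time would thus give a lift at every positive time, and (i) follows.

\paragraph{Step 3} We prove (iii) in the Laguerre case. By scaling, take $t=1/2$. The transition kernel is
\begin{align}\label{heat}
P^{(n)}_{2a}(\tfrac12)(x,dy)=e^{-|x|}K(x,y)\,\Lag{n}{a}(dy),\qquad
K(x,y)=\sum_{l(\lambda)\le n}\frac{C_\lambda(x)C_\lambda(y)}{[\theta p]_\lambda\,|\lambda|!\,C_\lambda(1_n)}.
\end{align}
For $\theta a>1/2$ this is the type $B$ Dunkl heat kernel in squared coordinates (\cite[Section 5]{DemniBESQ}; see also \cite{BF}). We extend it to all $a>0$ below.

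We have $0\le C_\lambda(x)\le x_n^{|\lambda|}C_\lambda(1_n)$, and $\sup_\lambda M^{|\lambda|}/[\theta p]_\lambda<\infty$ for every $M>0$. So, for $x$ in a compact set,
\begin{align}\label{heatbound}
1\le K(x,y)\le C\sum_\lambda\frac{C_\lambda(y/2)}{|\lambda|!}=Ce^{|y|/2}.
\end{align}
The upper bound holds for $|K|$ locally uniformly in complex $a$ with $\operatorname{Re}a>0$. Integrate (\ref{heat}) against a symmetric polynomial. The left side is a polynomial in $a$, and the right side is holomorphic for $\operatorname{Re}a>0$. The moments therefore agree for all $a>0$, and so do the measures, since the right side has an exponential moment.

By (\ref{heatbound}), Theorem \ref{Edge} applies to $\eta P^{(n)}_{2a}(\frac12)$ with $w(y)=y^{\theta a-1}e^{-y/2}$.

\paragraph{Step 4} We turn to the Jacobi case. By (\ref{symmetries}), $\mathcal A^{(n)}_{a,b}$ is symmetric in $L^2(\Jac{n}{a,b})$ on the symmetric polynomials. It preserves their filtration by degree, so they have an orthonormal basis $f_0=1,f_1,\dots$ of eigenfunctions, with eigenvalues $-\gamma_j$. At most $(m+1)^n$ of these have degree $m$, and for them $\gamma_j\ge c_0m^2$ by (\ref{gamma}). By Lemma \ref{Norms}, for $t>0$ the series
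\begin{align}\label{expansion}
k_t(x,y)=\sum_je^{-\gamma_jt}f_j(x)f_j(y)
\end{align}
converges locally uniformly on $\mathbb C^{2n}$. Testing against the $f_j$ shows that
\[
Q^{(n)}_{a,b}(t)(x,dy)=k_t(x,y)\,\Jac{n}{a,b}(dy).
\]
For $x\in W^n([0,1])$, the function $k_t(x,\cdot)$ is thus entire, non-zero and non-negative on the chamber. So it is positive almost everywhere there. It follows that
\[
k_t(x,y)=\int k_{t/2}(x,z)k_{t/2}(y,z)\,\Jac{n}{a,b}(dz)>0
\]
for all $x,y\in W^n([0,1])$. By compactness, $k_t$ lies between two positive constants. Theorem \ref{Edge} now applies to $\eta Q^{(n)}_{a,b}(t)$ and to its reflection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Delay}]
Let $\mu$ be the measure representing $E^N_{p,q}$ that was constructed in the proof of Corollary \ref{Classification}. The number $r$ of its free coordinates is at least $n$. This is clear when $r$ is $N$, $p$ or $q$, because $a,b\ge1$. In the remaining case $a$ and $b$ are integers, so $a+b\ge k+2$ and $r=a+b+n-2-k\ge n$.

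\paragraph{Step 1} Although $\mu$ may be singular, it controls the elements of $V_n$ on the whole cube. Writing $\|\cdot\|_\infty$ for the supremum over $[0,1]^N$, we claim that there is $M$ with
\begin{align}\label{control}
\|F\|_\infty\le e^{Mm^2}\|F\|_{L^2(\mu)}\qquad\text{for all }F\in V_n\text{ of degree at most }m.
\end{align}
In what follows, the constants $C_i$ do not depend on $m$ or $F$.

Let $F_m\in V_n$ be the homogeneous part of $F$ of degree $m$. Give the fixed coordinates their values $0$ and $1$, and regard $F$ as a polynomial in the free coordinates $z\in\mathbb C^r$. Its part of degree $m$ is $F_m(z,0,\dots,0)$. By Lemma \ref{Norms} and Cauchy's estimate, this part is at most $C_1^{m+1}\|F\|_{L^2(\mu)}$ in modulus on the closed unit polydisc. Since $r\ge n$, the same bound holds for $F_m(z_1,\dots,z_n,0,\dots,0)$ on the $n$-dimensional torus.

Write $F_m=\Lambda_{n,N}\varphi$. By (\ref{kerneljack}), the Jack coefficients of $\varphi$ are those of $F_m$ multiplied by the numbers $[\theta N]_\lambda/[\theta n]_\lambda$, which lie in $[1,N^m]$. Orthogonality on the torus therefore bounds the $L^2(|\Delta|^\beta)$ norm of $\varphi$ by $C_2^{m+1}\|F\|_{L^2(\mu)}$. A second use of Lemma \ref{Norms} gives
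\[
\|F_m\|_\infty\le\sup_{[0,1]^n}|\varphi|\le C_3^{m+1}\|F\|_{L^2(\mu)}.
\]
Let $B_m$ be the best constant in (\ref{control}) for degree $m$. Since $F-F_m\in V_n$ has degree at most $m-1$,
\[
B_0=1,\qquad B_m\le C_3^{m+1}+(1+C_3^{m+1})B_{m-1}.
\]
This proves the claim.

\paragraph{Step 2} By (\ref{control}), the inner product of $L^2(\mu)$ is non-degenerate on $V_n$. The operator $\mathcal A=\mathcal A^{(N)}_{a-k,b-k}$ preserves $V_n$ and its filtration by degree, by (\ref{generators}). It is symmetric, by (\ref{symmetries}). So $V_n$ has an orthonormal basis $F_0=1,F_1,\dots$ with $\mathcal AF_j=-\gamma_jF_j$. Since $\Lambda_{n,N}$ conjugates this operator to $\mathcal A^{(n)}_{a,b}$, (\ref{gamma}) gives $\gamma_j\ge c_0(\deg F_j)^2$. For $x\in W^N([0,1])$, define
\[
R(t)(x,dx')=\Big(1+\sum_{j\ge1}e^{-\gamma_jt}F_j(x)F_j(x')\Big)\mu(dx').
\]
By (\ref{control}), the sum is dominated by $\sum_{m\ge1}(m+1)^ne^{(2M-c_0t)m^2}$. Choose $t_0$ so that this is at most $1$ for $t\ge t_0$. Then $R(t)$ is non-negative. By orthonormality it has mass one, and it satisfies $R(s)R(t)=R(s+t)$ and $R(t)F_j=e^{-\gamma_jt}F_j$. For every symmetric polynomial $\varphi$ in $n$ variables, we conclude from (\ref{generators}) that
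\[
R(t)\Lambda_{n,N}\varphi=e^{t\mathcal A}\Lambda_{n,N}\varphi=\Lambda_{n,N}Q^{(n)}_{a,b}(t)\varphi.
\]
Such $\varphi$ are dense in $C(W^n([0,1]))$, so the two kernels are equal.
\end{proof}

\begin{proof}[Proof of the assertion in Remark \ref{Open}]
If $R$ is a $k$-lift of $Q^{(n)}_{a,b}(t)$ for some $t>0$, then $R^m$ is a $k$-lift of $Q^{(n)}_{a,b}(mt)$. So the laws $Q^{(n)}_{a,b}(mt)(0,\cdot)$ are $k$-extendible. By (\ref{expansion}) they converge to $\Jac{n}{a,b}$, which is then $k$-extendible by Step 1 of the proof of Theorem \ref{Uniform}. Corollary \ref{Classification} gives $k\le a+b+n-2$.
\end{proof}

\end{document}
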